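\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}

\title{Smooth copula densities with prescribed support in any dimension, with an application in toxicology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A relatively open subset of the closed unit cube, in any dimension, is shown to be the exact positivity set of an infinitely differentiable copula density if and only if it contains the support of some copula, possibly a singular one. The condition is also expressed by a strict integral inequality and, in two dimensions, by a bound on empty rectangles. On the open cube, where the density may be unbounded, it suffices that the set contain the support of a copula apart from vertices. This is also necessary when the closure of the set meets the boundary of the cube only at vertices. In particular, the hypographs of Bj\"ornham, Br\"annstr\"om and Persson are positivity sets of smooth densities, as are all bands between continuous nondecreasing curves lying strictly on either side of the diagonal. A compatibility condition for probit models follows.
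\end{abstract}

\section{Introduction and main results}
We begin with a statement about normal marginals.

\begin{proposition}\label{pro:normal}
Let $d\geq2$, let $a_1,\dots,a_d$ be nonzero real numbers and let $\Delta\in\RR$. There is a $C^\infty$ probability density on $\RR^d$ with standard normal marginals, positive exactly on the half-space $\sum_i a_ix_i<\Delta$, if and only if
\begin{equation}\label{eq:polygon}
\Delta>0\quad\text{and}\quad 2\max_i|a_i|\leq\sum_i|a_i|.
\end{equation}
\end{proposition}

Its proof closes this section. The half-plane $y<x+\Delta$ arises in toxicology. Bj\"ornham, Br\"annstr\"om and Persson \cite{BBP} found a density on it with normal marginals, and that density jumps along the boundary line. The inequality for the $a_i$ is the known condition for standard normal variables to have a constant weighted sum \cite{WW}, so the point of the proposition is the smooth density. It settles one case of a general question.

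\begin{problem}\label{prb}
Given marginal distributions and an open set $S$, decide whether some smooth joint density with these marginals is positive on $S$ and zero elsewhere, and construct one.
\end{problem}

Mollifying a rough solution spreads mass outside $S$, and multiplying by a cutoff function changes the marginals. The marginals may also force every solution to vanish on part of $S$.

We work with copulas, for which see \cite{Nelsen}. A copula is identified with a probability measure on $[0,1]^d$ having uniform marginals, and a set \emph{carries} the copula if it has measure one. If the marginals in Problem \ref{prb} have smooth positive densities on $\RR$, their distribution functions map $\RR^d$ diffeomorphically onto $(0,1)^d$ and turn the problem into one about copulas.

Throughout, $J$ is either $[0,1]$ or $(0,1)$, and topological terms are relative to $J$ or $J^d$. Smooth means $C^\infty$, and $|A|$ is Lebesgue measure. We write $M_ic(x)$ for the integral of a function $c$ over the section $u_i=x$ of $J^d$.

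\begin{definition}
A \emph{copula density on $J^d$} is a Borel function $c\geq0$ with $M_ic(x)=1$ for every $i$ and every $x\in J$. A set $\Gamma\subset J^d$ is \emph{proper} if $\{u\in\Gamma:u_i\in K\}$ is compact for every $i$ and every compact $K\subset J$.
\end{definition}

For $J=[0,1]$, proper just means closed. For $J=(0,1)$, it means that $\Gamma$ is closed in the open cube and approaches the boundary only at vertices, as the diagonal does. If $c$ is continuous and $\{c>0\}$ has proper closure, then $M_ic$ is continuous. In that case it makes no difference whether $M_ic=1$ is required everywhere or almost everywhere.

\begin{theorem}\label{thm:main}
Let $d\geq2$ and let $S\subset J^d$ be open. Consider the following conditions.
\begin{enumerate}
\item $S$ contains a proper set that carries a copula.
\item $S=\{c>0\}$ for a smooth copula density $c$ on $J^d$.
\item $S=\{c>0\}$ for a continuous copula density $c$ on $J^d$.
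\item If $f_1,\dots,f_d$ are bounded lower semicontinuous functions on $J$, not all constant, and $\sum_if_i(u_i)\geq0$ on $S$, then $\sum_i\int f_i>0$.
\item (For $d=2$.) If $A,B\subset J$ are closed and nonempty and $A\times B$ is disjoint from $S$, then $|A|+|B|<1$.
\end{enumerate}
Then the following hold.
\begin{enumerate}
\item[(a)] Each condition implies the next. Under condition 1, a density as in condition 2 is given by (\ref{eq:p}) and (\ref{eq:c}) below. For $J=(0,1)$ it extends smoothly to the closed cube minus its vertices. After averaging, it is invariant under every symmetry of the cube that preserves $S$.
\item[(b)] If the closure of $S$ in $J^d$ is proper, then conditions 1--3 are equivalent, and for $d=2$ all five are equivalent.
\item[(c)] If $J=[0,1]$, then conditions 1--4 are equivalent for every open $S$. When they hold, each continuous $w\geq0$ with $\{w>0\}=S$ gives exactly one copula density of the form
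\begin{equation}\label{eq:sep}
c(u)=w(u)\,a_1(u_1)\cdots a_d(u_d)
\end{equation}
with positive continuous $a_i$. The $a_i$ are smooth if $w$ is.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:band}
Let $L,H:[0,1]\to[0,1]$ be continuous and nondecreasing. The band $L(u)<v<H(u)$ is the positivity set of a smooth copula density on $(0,1)^2$ if and only if $L(t)<t<H(t)$ for $0<t<1$.
\end{corollary}
\begin{proof}
If the inequalities hold, the band is open and contains the diagonal, which is proper and carries a copula. If $H(t)\leq t$, condition 5 fails for $A=(0,t]$, $B=[t,1)$. If $L(t)\geq t$, it fails for $A=[t,1)$, $B=(0,t]$.
\end{proof}

The main theorem of \cite{BBP} concerns $L=0$ and an increasing bijection $H$ with $H(u)\geq u$ and $H(u)+H^{-1}(1-u)=1$. Among its assumptions is that $\int_{u_0}^u dz/(H(z)-z)$ is finite for $u_0\leq u<1$, where $u_0<1/2$ and $H(u_0)=1-u_0$. It gives an absolutely continuous copula on $v\leq H(u)$ that is invariant under $(u,v)\mapsto(1-v,1-u)$.

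These assumptions imply $H(t)>t$ on $(0,1)$. Indeed, a fixed point $t>u_0$ would give $H(z)-z\leq t-z$ for $z<t$, making the integral infinite, and a fixed point $t<u_0$ would make $1-t$ a fixed point. So Theorem \ref{thm:main} covers every hypograph of \cite{BBP} and retains the symmetry, with a density that is smooth across the curve. Our density is a series, whereas \cite{BBP} gives a closed formula.

Section \ref{sec:transfer} shows how to move mass without changing marginals, and Section \ref{sec:smooth} uses this for the construction. Earlier work is discussed in Section \ref{sec:comparison}. The converse implications and (\ref{eq:sep}) are treated in Section \ref{sec:support}, which ends with the proof of Theorem \ref{thm:main}. Sections \ref{sec:sampling} and \ref{sec:tox} concern sampling and probit models.

\begin{example}
Let $\Phi$ be the standard normal distribution function and let $\Delta>0$. Take a smooth even $\psi\geq0$, supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\psi(x-k)=1$. Put $\psi_k(x)=\psi(3x/\Delta-k)$ and $m_k=\int\psi_k\Phi'$. Then
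\[
g(x,y)=\Phi'(x)\Phi'(y)\sum_{k\in\mathbb Z}\frac{\psi_k(x)\psi_k(y)}{m_k}
\]
has at most two nonzero terms at each point. It is smooth, has standard normal marginals and vanishes for $|y-x|>2\Delta/3$. Theorem \ref{thm:enlarge} below enlarges its positivity set to the whole half-plane $y<x+\Delta$.
\end{example}

\begin{example}
The assumption in (b) cannot be dropped. Let $E=[0,\frac15]\cup[\frac45,1]$. The set $[0,1]^2\setminus E^2$ satisfies condition 5, since $2|E|<1$, and is therefore the positivity set of a smooth density. By restriction, $S=(0,1)^2\setminus E^2$ satisfies condition 2 on the open square. However, each point of $S$ has a coordinate in $[\frac15,\frac45]$. Hence every proper set contained in $S$ is a compact subset of $(0,1)^2$ and carries no copula.
\end{example}

\begin{proof}[Proof of Proposition \ref{pro:normal}]
Suppose that $X_1,\dots,X_d$ are standard normal and $\sum a_iX_i<\Delta$ almost surely. Taking means gives $\Delta>0$. Fix $i$ and let $s=\sum_{j\neq i}|a_j|$. For $t>0$, convexity of the exponential with weights $|a_j|/s$ gives
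\[
e^{t^2a_i^2/2}=Ee^{ta_iX_i}\leq e^{t\Delta}Ee^{-t\sum_{j\neq i}a_jX_j}\leq e^{t\Delta+t^2s^2/2}.
\]
Letting $t\to\infty$ yields $|a_i|\leq s$.

Conversely, (\ref{eq:polygon}) says that the $|a_i|$ are the sides of a possibly degenerate polygon. So there are unit vectors $e_i\in\RR^2$ with $\sum a_ie_i=0$. Let $W_i=\langle e_i,Z\rangle$, where $Z$ is standard normal in $\RR^2$. Then each $W_i$ is standard normal and $\sum a_iW_i=0$.

Take a smooth partition of unity $(\chi_k)$ on $\RR^d$, with $\chi_k$ supported in a closed cube $Q_k$. We choose the cubes locally finite and of side less than $\Delta/\sum|a_i|$. The vector $r_i=(\langle e_j,e_i\rangle)_j$ has $i$th coordinate $1$, and $W-W_ir_i$ is independent of $W_i$. Put
\[
w_k=E\chi_k(W),\qquad m_{k,i}(x)=\Phi'(x)\,E\chi_k(xr_i+W-W_ir_i).
\]
The function $m_{k,i}$ is smooth, nonnegative, supported in the $i$th side of $Q_k$, and has integral $w_k$. Moreover $\sum_km_{k,i}=\Phi'$ everywhere. Therefore
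\[
g(x)=\sum_{k:\,w_k>0}w_k^{1-d}\prod_im_{k,i}(x_i)
\]
is smooth, and its marginals equal $\Phi'$ at every point. A cube with $w_k>0$ meets the hyperplane $\sum a_ix_i=0$, so it lies in the half-space. Now substitute $u_i=\Phi(x_i)$, apply Theorem \ref{thm:enlarge}, and substitute back.
\end{proof}

\section{Marginals and transfer of mass}\label{sec:transfer}
The following lemma moves a function into the region where $p$ is positive while keeping all its marginals. The moved function may change sign.

\begin{lemma}\label{lem:transfer}
Let $p\geq0$ be continuous on $J^d$, and suppose that $\{p>0\}$ projects onto $J$ in each coordinate. Let $K\subset J^d$ be compact. There are a constant $C$ and a linear map $T$, defined on bounded Borel functions $b$ vanishing outside $K$, such that
\begin{equation}\label{eq:T}
M_iTb=M_ib\quad(i=1,\dots,d),\qquad |Tb|\leq Cp\sup|b|.
\end{equation}
The function $Tb$ has compact support in $\{p>0\}$, and it is smooth if $b$ is.
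\end{lemma}
\begin{proof}
Fix a smooth $q$ with compact support in $\{p>0\}$ and $\int q=1$. Choose a compact interval $I\subset J$ with $K\cup\supp q\subset I^d$. Put
\[
\beta=\int b,\qquad r_i=M_ib-\beta M_iq,\qquad R_i(x)=\int_0^xr_i.
\]
The function $r_i$ vanishes outside $I$ and has integral zero. So $R_i$ vanishes outside $I$, and $R_i(0)=R_i(1)=0$.

Fix $i$ and write $u=(u_i,u')$. By compactness of $I$, there are finitely many nonempty open boxes $O_l\times O_l'\subset\{p>0\}$ such that the intervals $O_l$ cover $I$. Choose smooth $\chi_l$ with compact support in $O_l$ and $\sum_l\chi_l=1$ on $I$. Choose smooth $\theta_l$ with compact support in $O_l'$ and $\int\theta_l=1$. Define
\begin{equation}\label{eq:Ti}
T_ib(u)=\sum_l\bigl(\chi_l'R_i+\chi_lr_i\bigr)(u_i)\,\theta_l(u').
\end{equation}
Since $\sum\chi_l=1$ and $\sum\chi_l'=0$ on $I$, we have $M_iT_ib=r_i$. Each bracket is almost everywhere the derivative of $\chi_lR_i$ and so has integral zero. Hence $M_jT_ib=0$ for $j\neq i$.

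It follows that $Tb=\beta q+\sum_iT_ib$ has the marginals of $b$. It is bounded by a constant times $\sup|b|$. It vanishes outside a fixed compact subset of $\{p>0\}$, on which $p$ has a positive minimum. This proves (\ref{eq:T}), and smoothness is clear from (\ref{eq:Ti}).
\end{proof}

A function of the form $\phi(u)=\sum_if_i(u_i)$ is called \emph{additive}. For bounded additive $\phi$, the integral $\int\phi b$ depends only on the marginals of $b$.

\begin{corollary}\label{cor:poincare}
Let $p$ be a continuous copula density on $[0,1]^d$. There is a constant $C$ such that $\int|\phi|\leq C\int|\phi|p$ for all bounded additive Borel functions $\phi$.
\end{corollary}
\begin{proof}
With $K=[0,1]^d$ and $b=\operatorname{sign}\phi$ we have $\int|\phi|=\int\phi b=\int\phi\,Tb$. Apply (\ref{eq:T}).
\end{proof}

\section{Partitions of unity for copulas with smooth density}\label{sec:smooth}
We first smooth a copula without leaving $S$, and then fill out the rest of $S$.

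\begin{theorem}\label{thm:smooth}
Let $S\subset J^d$ be open, and let $\Gamma\subset S$ be proper and carry a copula $\pi$. Then there is a smooth copula density $p$ on $J^d$ whose support is proper and contained in $S$.
\end{theorem}
\begin{proof}
Let $D(u)$ be the distance in the maximum norm from $u$ to $J^d\setminus S$, truncated at $1$. It is continuous and positive on $S$. For compact $K\subset J$, the points of $\Gamma$ with some coordinate in $K$ form a compact set, on which $D$ has a positive lower bound.

We can therefore choose a smooth partition of unity $(\psi_k)$ on $J$, with locally finite nonempty compact supports $I_k$, such that
\begin{equation}\label{eq:mesh}
\operatorname{diam}I_k<D(u)\quad\text{whenever $u\in\Gamma$ has a coordinate in $I_k$.}
\end{equation}
Put $m_k=\int\psi_k$. For $\mathbf k=(k_1,\dots,k_d)$ put $\pi_{\mathbf k}=\int\prod_i\psi_{k_i}(u_i)\,d\pi(u)$, and define
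\begin{equation}\label{eq:p}
p(u)=\sum_{\mathbf k}\pi_{\mathbf k}\prod_{i=1}^d\frac{\psi_{k_i}(u_i)}{m_{k_i}}.
\end{equation}
The sum is locally finite, so $p$ is smooth. Since $\pi$ has uniform marginals, the $\pi_{\mathbf k}$ with $k_i=k$ add up to $m_k$. Hence $M_ip=\sum_k\psi_k=1$ everywhere.

If $\pi_{\mathbf k}>0$, the box $\prod_iI_{k_i}$ meets $\Gamma$, so it lies in $S$ by (\ref{eq:mesh}). It remains to see that the union of these boxes is proper. Given a compact $K\subset J$, the union $K'$ of the $I_k$ that meet $K$ is compact. Each of the boxes that meets $\{u_i\in K\}$ also meets the compact set $\Gamma\cap\{u_i\in K'\}$. By local finiteness there are only finitely many such boxes.
\end{proof}

\begin{theorem}\label{thm:enlarge}
Let $p$ be a smooth copula density on $J^d$, and let $S\supset\{p>0\}$ be open. Then $S=\{c>0\}$ for a smooth copula density $c$ such that $c-p$ extends smoothly to $[0,1]^d$.
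\end{theorem}
\begin{proof}
Choose smooth functions $b_1,b_2,\dots\geq0$, with compact supports in $S$, whose positivity sets cover $S$. Since $M_ip=1$ everywhere, Lemma \ref{lem:transfer} applies. It gives smooth $k_n$, compactly supported in $\{p>0\}$, with the same marginals as $b_n$. Take $\varepsilon_n>0$ so small that
\begin{equation}\label{eq:eps}
\varepsilon_n|k_n|\leq2^{-n-1}p,\qquad\varepsilon_n\|b_n-k_n\|_{C^n}\leq2^{-n},
\end{equation}
and set
\begin{equation}\label{eq:c}
c=p+\sum_{n\geq1}\varepsilon_n(b_n-k_n).
\end{equation}
The series converges uniformly on $[0,1]^d$ with all its derivatives. Its terms have zero marginals, so $M_ic=1$ everywhere. Every term in (\ref{eq:c}) vanishes outside $S$. On $S$ we have $c\geq p/2+\sum\varepsilon_nb_n>0$.
\end{proof}

\section{Comparison with other methods}\label{sec:comparison}
For increasing $H$, the constraint $V\leq H(U)$ says that two random variables are ordered. Such distributions were studied by Lebrun and Dutfoy \cite{LD}, by Butucea, Delmas, Dutfoy and Fischer \cite{BDDF}, and by Arnold, Molchanov and Ziegel \cite{AMZ}. In particular, \cite{BDDF} treats the existence of ordered vectors with a density and gives the maximum entropy density explicitly, in any dimension and without symmetry. Thus the removal of symmetry from \cite{BBP} is not new in itself. That density is a product of univariate functions times an indicator, and in general it jumps at the boundary of its support.

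Ouyang and Zhang \cite{OZ} recently characterized the curvilinear sections of absolutely continuous copulas. Their patchwork argument turns a copula carried by an open subset of the square into an absolutely continuous one, with no claim of continuity. Berti, Pratelli, Rigo and Spizzichino \cite{BPRS} give conditions for a bivariate coupling to be equivalent to a given measure, again without regularity. Closed sets that carry a possibly singular coupling are described by Strassen's theorem \cite{Strassen}; see C\^ot\'e and Wang \cite{CW} for recent developments.

Formula (\ref{eq:p}) is the partition of unity approximation of Li, Mikusi\'nski and Taylor \cite{LMT}, with an infinite partition as in \cite{PTMG}. Here the partition is adapted to $S$. For related work on smoothing and approximation with fixed marginals, see \cite{Bindini,BR}.

Condition 5 is the continuous counterpart of full indecomposability of a matrix, and (\ref{eq:sep}) corresponds to the matrix scaling of Sinkhorn and Knopp \cite{SK}. For $d=2$, the scaling of kernels with zeros, including continuous kernels positive on the diagonal, was studied by Nussbaum \cite{Nussbaum} and by Borwein, Lewis and Nussbaum \cite{BLN}. We claim no novelty for the bivariate cases covered there. For general $d$, bounded kernels that are bounded away from zero were treated by Carlier and Laborde \cite{CL} and by Di Marino and Gerolin \cite{DG}. Our proof of (\ref{eq:sep}) uses the monotonicity and compactness scheme of \cite{DG}, with Corollary \ref{cor:poincare} taking the place of the lower bound on the kernel.

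The contribution of this paper is the necessary and sufficient description of the positivity sets of continuous and smooth densities in Theorem \ref{thm:main}, in all dimensions. We know of no earlier such description.

\section{Continuous densities with prescribed support}\label{sec:support}
In this section $S\subset J^d$ is open, and the numbered conditions are those of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:necessary}
Condition 3 implies condition 4. For $d=2$, condition 4 implies condition 5.
\end{theorem}
\begin{proof}
Assume condition 3, and let $\phi=\sum f_i(u_i)\geq0$ on $S$, with $f_i$ bounded and lower semicontinuous. Then $\sum\int f_i=\int\phi c\geq0$. If equality holds, the open set $S\cap\{\phi>0\}$ has measure zero and is therefore empty. So $\phi=0$ on $S$. Each $x\in J$ is the $i$th coordinate of a point of $S$, because $M_ic(x)=1$. Varying only that coordinate shows that $f_i$ is constant near $x$. As $J$ is connected, every $f_i$ is constant. This proves condition 4.

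Condition 4 implies $S\neq\emptyset$, as one sees by taking $f_1(x)=x-1$ and the other $f_i$ zero. For $A,B$ as in condition 5, take $f_1=1-\mathbf1_A$ and $f_2=-\mathbf1_B$. These are lower semicontinuous and $f_1(u)+f_2(v)\geq0$ on $S$. They are not both constant, since $A\times B\neq J^2$. Hence $1-|A|-|B|>0$.
\end{proof}

To return from a continuous density to condition 1, we remove the mass close to the boundary of $S$ and transfer it inwards.

\begin{theorem}\label{thm:retract}
If the closure of $S$ is proper, then condition 3 implies condition 1.
\end{theorem}
\begin{proof}
Put $p=(c-\frac12)^+$. Every section $u_i=x$ has measure one and $c$ has integral one over it. So $\{p>0\}$ projects onto $J$ in each coordinate.

Let $(\chi_n)_{n\geq1}$ be a continuous partition of unity on $J^d$ with locally finite compact supports. Let $T_n,C_n$ be given by Lemma \ref{lem:transfer} for $K=\supp\chi_n$. Choose $0<\delta_n\leq\frac12$ with $C_n\delta_n\leq2^{-n}$, and put $e_n=\chi_n\min(c,\delta_n)$. Then
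\[
c-\sum_ne_n=\sum_n\chi_n(c-\delta_n)^+\geq p,\qquad\sum_n|T_ne_n|\leq p.
\]
Hence $\tilde c=c-\sum e_n+\sum T_ne_n$ is nonnegative. Both series are dominated by $c$, so termwise integration shows that $\tilde c$ has uniform marginals. It vanishes outside
\[
\Gamma=\bigcup_n\bigl(\supp\chi_n\cap\{c\geq\delta_n\}\bigr),
\]
because this set contains $\{p>0\}$. The union is locally finite, so $\Gamma$ is closed. It is contained in $S$, and it is proper because the closure of $S$ is.
\end{proof}

For $d=2$ we use Strassen's theorem \cite[Theorem 11]{Strassen}. By inner regularity it takes the following form: a closed set $\Gamma\subset J^2$ carries a copula if and only if it meets $A\times B$ whenever $A,B\subset J$ are compact and $|A|+|B|>1$. We also use two standard facts. The nonempty compact subsets of a compact metric space form a compact space in the Hausdorff metric, and on a cube Lebesgue measure is upper semicontinuous in this metric.

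\begin{theorem}\label{thm:rectangles}
If $d=2$ and the closure of $S$ is proper, then condition 5 implies condition 1.
\end{theorem}
\begin{proof}
Let $K_0=\emptyset$, and let $K_1\subset K_2\subset\cdots$ be compact intervals in $J$ whose interiors cover $J$. Let $\mathcal Z_n$ consist of the pairs of compact sets $A,B\subset[0,1]$ that both meet $K_n$ and satisfy $|A|+|B|\geq1$. This family is compact.

For each such pair, condition 5 applied to $A\cap J$ and $B\cap J$ shows that $A\times B$ meets $S$. It therefore meets an open set with compact closure in $S$, and so do all nearby pairs. By compactness there is a compact $\Gamma_n\subset S$ that meets $A\times B$ for all $(A,B)\in\mathcal Z_n$. Put
\[
\Gamma=\bigcup_{n\geq1}\bigl(\Gamma_n\setminus\operatorname{int}K_{n-1}^2\bigr).
\]
This is a locally finite union of compact subsets of $S$. So it is closed, and hence proper.

Let $A,B\subset J$ be compact with $|A|+|B|>1$, and let $n$ be the least index for which both meet $K_n$. Then $A\times B$ meets $\Gamma_n$ and misses $K_{n-1}^2$, so it meets $\Gamma$. By Strassen's theorem, $\Gamma$ carries a copula.
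\end{proof}

\begin{theorem}\label{thm:dual}
If $J=[0,1]$, then condition 4 implies condition 1.
\end{theorem}
\begin{proof}
We saw that $S\neq\emptyset$. Take nonempty compact sets $\Gamma_1\subset\Gamma_2\subset\cdots\subset S$ whose interiors cover $S$, and suppose that none carries a copula.

The $d$-tuples of marginals of probability measures on $\Gamma_n$ form a weak-$*$ compact convex set. It does not contain the tuple of uniform distributions. By the Hahn--Banach theorem, there are continuous $g_i^n$ and a number $t_n$ with
\[
\sum_i\int g_i^n<t_n\leq\sum_ig_i^n(u_i)\qquad(u\in\Gamma_n).
\]
After adding constants we may assume $\min g_i^n=0$. Then $t_n>0$, and we rescale to $t_n=1$. Replacing $g_i^n$ by $\min(g_i^n,1)$ preserves both inequalities.

Pass to a subsequence along which the epigraphs $\{(x,y)\in[0,1]^2:y\geq g_i^n(x)\}$ converge in the Hausdorff metric for each $i$. Each limit is compact, is closed under increasing $y$, contains the top edge and meets the bottom edge. It is thus the epigraph of a lower semicontinuous $g_i:[0,1]\to[0,1]$ with $\min g_i=0$. Upper semicontinuity of area gives $\sum\int g_i\leq1$.

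For $u\in S$ there are points $x^n\to u$ with $\limsup_ng_i^n(x_i^n)\leq g_i(u_i)$ for every $i$. Eventually $x^n\in\Gamma_n$, so $\sum g_i(u_i)\geq1$. The $g_i$ cannot all be constant, since they would then all be zero. Hence $g_1-1,g_2,\dots,g_d$ contradict condition 4.
\end{proof}

We now separate the variables by iterative proportional fitting.

\begin{theorem}\label{thm:scaling}
Let $J=[0,1]$, assume condition 1, and let $w\geq0$ be continuous with $\{w>0\}=S$. Starting from $\phi_0=0$ and letting $i$ run cyclically through $1,\dots,d$, define
\[
m_n=M_i(we^{\phi_n}),\qquad\phi_{n+1}(u)=\phi_n(u)-\log m_n(u_i).
\]
Then $\phi_n$ converges uniformly to the unique continuous additive function $\phi$ for which $we^\phi$ is a copula density. If $w$ is smooth, so is $\phi$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:smooth} gives a smooth copula density $p$ with compact support in $S$, so $p\leq C_0w$ for some $C_0$. In particular each $m_n$ is continuous and positive. Below, $C$ denotes constants independent of $n$.

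Let $\Psi(\phi)=\int(we^\phi-\phi)$. A step in direction $i$ makes the $i$th marginal equal to $1$, and therefore
\begin{equation}\label{eq:descent}
\Psi(\phi_n)-\Psi(\phi_{n+1})=\int_0^1(m_n-1-\log m_n)\geq0.
\end{equation}
Since $\int\phi_n=\int\phi_np$, we also have
\[
\Psi(\phi_n)\geq\int p\,\bigl(e^{\phi_n}/C_0-\phi_n\bigr)\geq\int|\phi_n|p-C.
\]
So $\Psi(\phi_n)$ converges, and $\int|\phi_n|\leq C$ by Corollary \ref{cor:poincare}.

Write $\phi_n=s_n+\sum_jf_{n,j}(u_j)$, where $s_n=\int\phi_n$ and $f_{n,j}=M_j\phi_n-s_n$. Then $|s_n|\leq C$ and $\|f_{n,j}\|_1\leq C$. A step in direction $i$ leaves $f_{n,j}$ unchanged for $j\neq i$. Suppose that $\phi_n$ results from such a step, and put $g=s_n+\sum_{j\neq i}f_{n,j}(u_j)$. Jensen's inequality on each section gives
\begin{equation}\label{eq:jensen}
e^{-f_{n,i}}=M_i(we^g)\geq C_0^{-1}\exp M_i(pg)\geq C_0^{-1}\exp\bigl(-\|g\|_1\sup p\bigr).
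\end{equation}
Thus $f_{n,j}\leq C$ for all $n$ and $j$, and so $e^g\leq C$. The equality in (\ref{eq:jensen}) and the uniform continuity of $w$ now show that the functions $e^{-f_{n,i}}$ are uniformly bounded and equicontinuous. They are also bounded away from zero. By the Arzel\`a--Ascoli theorem, $(\phi_n)$ is relatively compact in the uniform norm, and so is $(\log m_n)$.

The integrals in (\ref{eq:descent}) tend to zero, so $m_n\to1$ and $\phi_{n+1}-\phi_n\to0$ uniformly. Every limit point $\phi$ is therefore a limit of iterates produced in direction $i$, for each $i$. It is additive and satisfies $M_i(we^\phi)=1$ for all $i$.

If $\phi$ and $\tilde\phi$ are two continuous additive solutions, then $we^\phi$ and $we^{\tilde\phi}$ have the same marginals, so
\[
\int w\bigl(e^\phi-e^{\tilde\phi}\bigr)(\phi-\tilde\phi)=0.
\]
Hence $\phi=\tilde\phi$ on $S$, and everywhere by Corollary \ref{cor:poincare}. This gives uniqueness and convergence of the whole sequence. Finally, write $e^\phi=\prod a_i(u_i)$. Then $1/a_i=M_i\bigl(w\prod_{j\neq i}a_j\bigr)$, which is smooth if $w$ is, by differentiation under the integral sign.
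\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorems \ref{thm:smooth} and \ref{thm:enlarge} show that condition 1 implies condition 2. For $J=(0,1)$, the function $p$ has proper support and so vanishes near every boundary point other than a vertex. This gives the smooth extension of $c$. If a symmetry $\sigma$ of the cube preserves $S$, then $c\circ\sigma$ has the same properties as $c$, and we may average over the finite group of these symmetries. Condition 2 trivially implies condition 3, and Theorem \ref{thm:necessary} completes (a).

Part (b) follows from (a) and Theorems \ref{thm:retract} and \ref{thm:rectangles}. Part (c) follows from (a) and Theorems \ref{thm:dual} and \ref{thm:scaling}.
\end{proof}

\section{Sampling}\label{sec:sampling}
To sample from (\ref{eq:p}), first draw $W$ from $\pi$. For the bands of Corollary \ref{cor:band}, this is a uniform point on the diagonal. Then, independently for each $i$, choose the index $k_i=k$ with probability $\psi_k(W_i)$ and draw $U_i$ from the density $\psi_{k_i}/m_{k_i}$. The vector $U$ has density $p$.

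For (\ref{eq:c}), put $h=\sum\varepsilon_nb_n$. By (\ref{eq:eps}) we have $c\leq\frac32p+h$ and $\int h=\sum\varepsilon_n\int k_n\leq\frac12$. So rejection sampling from the mixture proportional to $\frac32p+h$ yields the density $c$, with acceptance probability at least $\frac12$.

\section{Application to toxicological probit models}\label{sec:tox}
In the model of \cite[Section 7]{BBP}, an exposure with concentration $\kappa$ up to time $\tau$ produces probit values
\[
z_i=\alpha_i+\beta_i\log\int_0^\tau\kappa^{n_i},\qquad i=1,\dots,d,
\]
one for each injury level. An individual has standard normal thresholds $\gamma_i$ and reaches level $i$ when $\gamma_i\leq z_i$. The levels must be reached in order.

Fix any family of exposures with finite probit values, and let $G_i\subset\RR^2$ be the closure of the set of pairs $(z_i,z_{i+1})$ that it produces. Let $S$ consist of the $\gamma\in\RR^d$ such that
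\[
\gamma_{i+1}\leq t\implies\gamma_i<s\qquad\text{for all $i<d$ and all }(s,t)\in G_i.
\]
An individual with thresholds in $S$ passes through the levels in the right order under every exposure in the family.

\begin{theorem}
The set $S$ is the positivity set of a smooth density on $\RR^d$, with marginals equal to $\Phi'$ at every point, if and only if $t<s$ for all $i<d$ and all $(s,t)\in G_i$.
\end{theorem}
\begin{proof}
Suppose that $t<s$ on every $G_i$. Then $S$ contains the diagonal. To see that $S$ is open, let $\gamma^n\to\gamma$ with $\gamma^n\notin S$. Along a subsequence there are a fixed $i$ and $(s_n,t_n)\in G_i$ with $\gamma^n_{i+1}\leq t_n<s_n\leq\gamma_i^n$. These pairs are bounded, and any limit point of them shows that $\gamma\notin S$. The substitution $u_i=\Phi(\gamma_i)$ and Theorem \ref{thm:main}(a) now give the density.

Conversely, if the density exists, condition 4 holds for the image of $S$ in $(0,1)^d$. Given $(s,t)\in G_i$, take $f_i=\mathbf1_{(0,\Phi(s))}$, $f_{i+1}=-\mathbf1_{(0,\Phi(t)]}$ and all other $f_j$ zero. This gives $\Phi(s)-\Phi(t)>0$.
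\end{proof}

The linear constraints used in \cite{BBP} require $\beta_{i+1}=\beta_i$ or $n_{i+1}\beta_{i+1}=n_i\beta_i$. For a restricted range of exposures no such identity is needed. For example, suppose that all $n_i$ equal $n$ and that $\ell=\log\int_0^\tau\kappa^n$ ranges over a compact interval. The condition is then that $\alpha_{i+1}+\beta_{i+1}\ell<\alpha_i+\beta_i\ell$ at both endpoints, for each $i<d$.

\begin{thebibliography}{99}
\bibitem{AMZ} S. Arnold, I. Molchanov and J. F. Ziegel. Bivariate distributions with ordered marginals. \emph{J. Multivariate Anal.} 177 (2020), 104585.
\bibitem{BPRS} P. Berti, L. Pratelli, P. Rigo and F. Spizzichino. Equivalent or absolutely continuous probability measures with given marginals. \emph{Depend. Model.} 3 (2015), 47--58.
\bibitem{Bindini} U. Bindini. Smoothing operators in multi-marginal optimal transport. arXiv:1901.07407.
\bibitem{BR} U. Bindini and T. Rajala. Uniform approximation of continuous couplings. arXiv:2108.10593.
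\bibitem{BBP} O. Bj\"ornham, N. Br\"annstr\"om and L. Persson. Absolutely continuous copulas with prescribed support constructed by differential equations, with an application in toxicology. arXiv:1905.09306.
\bibitem{BLN} J. M. Borwein, A. S. Lewis and R. D. Nussbaum. Entropy minimization, DAD problems, and doubly stochastic kernels. \emph{J. Funct. Anal.} 123 (1994), 264--307.
\bibitem{BDDF} C. Butucea, J.-F. Delmas, A. Dutfoy and R. Fischer. Maximum entropy distribution of order statistics with given marginals. \emph{Bernoulli} 24 (2018), 115--155.
\bibitem{CL} G. Carlier and M. Laborde. A differential approach to the multi-marginal Schr\"odinger system. \emph{SIAM J. Math. Anal.} 52 (2020), 709--717.
\bibitem{CW} B. C\^ot\'e and R. Wang. The upper copula capacity. arXiv:2611.25237.
\bibitem{DG} S. Di Marino and A. Gerolin. An optimal transport approach for the Schr\"odinger bridge problem and convergence of Sinkhorn algorithm. \emph{J. Sci. Comput.} 85 (2020), 27.
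\bibitem{LD} R. Lebrun and A. Dutfoy. Copulas for order statistics with prescribed margins. \emph{J. Multivariate Anal.} 128 (2014), 120--133.
\bibitem{LMT} X. Li, P. Mikusi\'nski and M. D. Taylor. Strong approximation of copulas. \emph{J. Math. Anal. Appl.} 225 (1998), 608--623.
\bibitem{Nelsen} R. B. Nelsen. \emph{An Introduction to Copulas}, 2nd ed. Springer, 2006.
\bibitem{Nussbaum} R. D. Nussbaum. Entropy minimization, Hilbert's projective metric, and scaling integral kernels. \emph{J. Funct. Anal.} 115 (1993), 45--99.
\bibitem{OZ} Y. Ouyang and H.-P. Zhang. On the existence of absolutely continuous copulas with a given curvilinear section. arXiv:2612.42511.
\bibitem{PTMG} D. Pfeifer, H. A. Tsatedem, A. M\"andle and C. Girschig. New copulas based on general partitions-of-unity and their applications to risk management. \emph{Depend. Model.} 4 (2016), 123--140.
\bibitem{SK} R. Sinkhorn and P. Knopp. Concerning nonnegative matrices and doubly stochastic matrices. \emph{Pacific J. Math.} 21 (1967), 343--348.
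\bibitem{Strassen} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36 (1965), 423--439.
\bibitem{WW} B. Wang and R. Wang. Joint mixability. \emph{Math. Oper. Res.} 41 (2016), 808--826.
\end{thebibliography}
\end{document}
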